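# When Is OMA Age-Optimal? Exact Thresholds for the Symmetric Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ users that generate fixed-size updates at will and share a multiple access channel whose rate region is a symmetric polymatroid. Let $\alpha$ be the ratio of the two-user sum capacity to the single-user capacity. For every $N\ge4$, we prove that Orthogonal Multiple Access (OMA) minimizes the average Age of Information (AoI) among all schedules if and only if $\alpha\le1+1/N$. On the equal-power Gaussian uplink, with a per-symbol power constraint, long packets and no feedback, the result covers all codes, and the threshold is a signal-to-noise ratio of about $2^N$. For every $N\ge2$, we show that Non-Orthogonal Multiple Access (NOMA) beats OMA for all strictly increasing age penalties if and only if $\alpha>1+1/N$, and that OMA is optimal for all nondecreasing penalties if and only if $\alpha\le1+1/(N+1)$. For two users, we find the minimum average AoI when $\alpha\le\sqrt2$ or $20/13\le\alpha<2$.

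## I. Introduction

The Age of Information [1] measures how old the newest update held by a monitor is. When identical users must take turns on a channel, the way to minimize it is well understood: one serves the user with the largest age [2], [3]. On a reliable channel this is round robin. The problem is much harder when users may transmit together, and a version with given packet backlogs is NP-hard [4].

Maatouk, Assaad and Ephremides [5] asked whether the higher spectral efficiency of NOMA produces a lower age. They analyzed one NOMA policy and one OMA policy for two users with exponential transmission times, and found that OMA can win despite delivering fewer packets. Later work compared time and frequency division [6], optimized slot-by-slot switching between NOMA and OMA on a fading downlink [7], and added secondary transmissions to a time-division frame [8]. The closest optimality results that we know concern slotted MIMO broadcast channels [9], [10]. In particular, Feng and Yang [9] show, for a noiseless channel with linear precoding, that it can be optimal to alternate between two users and leave some capacity unused.

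These results leave the question behind [5] open. A defeat of one NOMA policy says nothing about the others. Transmissions can start asynchronously, change rate midway, and be spread under the packets of many other users. How much spectral efficiency is needed before *some* use of superposition beats *every* orthogonal schedule?

We answer this question for symmetric users with fixed-size updates generated at will. As in [5], let $\alpha$ be the factor by which superposing two users multiplies the sum rate. Our main result, Theorem 2, shows that for $N\ge4$,

$$\text{OMA minimizes the average age}\iff\alpha\le1+\frac1N .$$

The rates available to three or more simultaneous users do not enter the criterion. The same criterion holds for each strictly increasing concave penalty of the age. Serving users in pairs does not reveal this threshold, since it needs $\alpha>1+2/(N+2)$ to win. The schedule that reaches the threshold reorders two users and hides a slow update under most of a round.

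The converse is the main difficulty, because round robin is not the only optimal schedule at the threshold and updates can have any real duration. We map each schedule to a single virtual server and prove a rounding inequality. It shows that what a schedule gains from non-integer peak ages is paid for by the partially superposed updates and idle time that create them.

The restriction $N\ge4$ is necessary: we give counterexamples for two and three users. For these two cases we obtain the two exact thresholds that concern all penalties at once, but only bounds on the threshold for the average age. We also solve the symmetric, saturated form of the exponential model of [5] for any $N$, when rates can be chosen adaptively.

Section II presents the model, Section III contains the theorems and proofs, Section IV evaluates the thresholds, and Section V concludes.

## II. System Model

There are $N\ge2$ users and one receiver. Updates have size one, and a user transmitting alone has rate one. At each instant the rate vector must lie in

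$$\mathcal R=\Big\{r\in\mathbb R_+^N:\ \sum_{i\in K}r_i\le f(|K|)\ \text{ for all }K\subseteq\{1,\dots,N\}\Big\},$$

where $f$ is concave and nondecreasing, $f(0)=0$ and $f(1)=1$. We set $\alpha=f(2)\in[1,2]$.

The main example is the Gaussian uplink with unit noise variance and received power $P$ per user [11], for which

$$f(k)=\frac{C(kP)}{C(P)},\qquad C(P)=\tfrac12\ln(1+P).\tag{1}$$

The vector with entries $f(k)-f(k-1)$, $k=1,\dots,N$, belongs to $\mathcal R$. It corresponds to Successive Interference Cancellation (SIC). In particular, one user can send at rate $\alpha-1$ while another keeps rate one.

A *schedule* is a family of updates. Update $j$ has a user $u_j$, a generation time $s_j\ge0$ and a delivery time $d_j$. It also has a rate $r_j(t)\ge0$ that integrates to one and vanishes outside its *window* $[s_j,d_j]$. The vector of the users' total rates must always lie in $\mathcal R$. Waiting, interruptions and several simultaneous updates of one user are allowed. Abandoned packets do not affect the age and are omitted.

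A schedule is *OMA* if the sum of all rates never exceeds one. This is the time-sharing region used in [5].

The age of user $i$ is $\Delta_i(t)=t-U_i(t)$, where $U_i(t)$ is the largest generation time among its updates delivered by time $t$. To fix the initial ages, we suppose that the users sent one update each, in turn, during $[-N,0]$. A *penalty* is a nondecreasing function $p:[0,\infty)\to[0,\infty)$, and the cost of a schedule is

$$\overline\Delta_p=\liminf_{T\to\infty}\frac1T\int_0^T\sum_{i=1}^Np(\Delta_i(t))\,dt .$$

For $p(a)=a$ this is the total average age $\overline\Delta$. Our lower bounds hold for every schedule, so they hold on each sample path of a randomized or adaptive policy.

In *round robin*, the users take unit slots in cyclic order and generate their updates at the start of their slots. Each age sweeps $[1,N+1)$, so

$$\overline\Delta_p^{\rm RR}=\int_1^{N+1}p(a)\,da,\qquad\overline\Delta^{\rm RR}=\frac{N(N+2)}2 .$$

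We write $a_+=\max(a,0)$.

## III. Theoretical Analysis

### A. From Codes to a Single Server

We first check that coding across time cannot improve on the schedules of Section II. Consider the channel $Y=\sum_iX_i+Z$ with independent standard Gaussian noise, used $n$ times per unit of time.

Fix finitely many triples $(u_j,s_j,d_j)$. Update $j$ is an independent uniform message $W_j$ of $(1-\eta)nC(P)$ nats. Each input symbol is a function of the messages already generated by its user and of randomness shared by all terminals, and it satisfies $\mathbb E X_i^2\le P$. The receiver estimates $W_j$ from the outputs up to time $d_j$. We call the family *decodable* if, for every $\eta\in(0,1)$, the probability of any error can be made to vanish as $n\to\infty$.

**Theorem 1.** *A finite family is decodable if and only if it can be given rates that make it a schedule for the function (1).*

The proof uses standard tools; multiple access with unequal completion times is also studied in [12]. We need the following fact [13, Theorem 44.6]. For a nondecreasing submodular set function $F$ with $F(\emptyset)=0$, its polymatroid is the set of vectors $b\ge0$ with $\sum_{j\in J}b_j\le F(J)$ for all $J$. The polymatroid of a sum of such functions is the Minkowski sum of their polymatroids.

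*Proof.* Cut time into cells at all the points $s_j$ and $d_j$. Given a schedule, average the rates over each cell and split each message among the cells accordingly. The averaged rate vectors lie in $\mathcal R$, so a random Gaussian multiple access code in each cell gives decodability.

Conversely, fix a set $J$ of updates. Let $V$ consist of the shared randomness and the messages outside $J$. Fano's inequality gives

$$(1-\eta)nC(P)|J|\le\sum_cI(W_J;Y_c\mid Y_{<c},V)+o(n),$$

where $Y_c$ is the output in cell $c$. Let $W'$ be the messages of $J$ that are due by the start of $c$. Then $H(W'\mid Y_{<c},V)=o(n)$, so the term of cell $c$ is at most

$$h(Y_c\mid V,W')-h(Z_c)+o(n).$$

Let $k_c(J)$ be the number of users having an update in $J$ whose window covers $c$. Given $(V,W')$, the inputs of these users in $c$ are independent, and all other inputs are fixed. Each output therefore has mean conditional variance at most $1+k_c(J)P$. Hence the term is at most $n|c|\,C(k_c(J)P)+o(n)$. Letting $n\to\infty$ and then $\eta\to0$ gives

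$$|J|\le\sum_c|c|\,f(k_c(J))\quad\text{for every }J.$$

Each summand is nondecreasing and submodular in $J$. The all-ones vector is thus a sum of vectors $b^c$ from the corresponding polymatroids. The rates $r_j=b^c_j/|c|$ on cell $c$ form a schedule. ∎

From now on $f$ is general. Call a schedule *cyclic* if:

- it repeats, with period $T$, finitely many updates whose windows lie in one interval of length $T$;
- every user has at least one of these updates;
- the windows of each user have disjoint interiors.

**Lemma 1.** *Let $p$ be bounded, or let $p(a)=a$. A lower bound on $\overline\Delta_p$ that holds for all cyclic schedules holds for all schedules.*

*Proof.* Keep the updates delivered by time $T'$. Successively delete any update whose window contains another window of the same user. This leaves the ages on $[0,T']$ unchanged. The remaining updates of a user satisfy $s_1<s_2<\cdots$ and $d_1<d_2<\cdots$.

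Let $R(t)$ be the total service that these updates have received by time $t$. Then $R(s_k)\le k-1$ and $R(d_k)\ge k$. Replace the $k$th window by the interval from the last time $R=k-1$ to the first time $R=k$, and give that update the user's whole rate there. The new windows lie inside the old ones and have disjoint interiors. No age increases.

Now repeat the interval $[-N,T']$ periodically. The cost incurred during the initial round is $O(1)$ if $p$ is bounded. If $p(a)=a$, it is $O(1+\sum_i\Delta_i(T'))$. Since

$$\Delta_i(T')\le N+\Big(2\int_0^{T'}\Delta_i\,dt\Big)^{1/2},\tag{2}$$

this is $o(T')$ along any sequence of horizons that attains a finite lower limit. ∎

In a cyclic schedule, let $j^+$ be the next update of user $u_j$. Define the duration $S_j=d_j-s_j\ge1$ and the peak $A_j=d_{j^+}-s_j$. Between the deliveries of $j$ and $j^+$, the age sweeps $[S_j,A_j)$. With sums taken over one period,

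$$T\,\overline\Delta_p=\sum_j\int_{S_j}^{A_j}p(a)\,da,\qquad\sum_j(A_j-S_j)=NT,\qquad A_j\ge S_j+S_{j^+}.\tag{3}$$

The next lemma gives every user a rate $\rho$ for free. The remaining work fits on one server.

**Lemma 2.** *Let $0<\rho<1$ and $\alpha\le1+\rho$. In a cyclic schedule, put*

$$x_j=\frac{(1-\rho S_j)_+}{1-\rho}\in[0,1].$$

*Then every time interval $Q$ satisfies*

$$\sum_{j:\,[s_j,d_j]\subseteq Q}x_j\le|Q|.\tag{4}$$

*In particular, $\sum_jx_j\le T$ over one period. Moreover,*

$$(a-S_j)_+\le(a-1)x_j\quad\text{for }1\le a\le1/\rho.\tag{5}$$

*Proof.* Concavity gives $f(k)\le1+(k-1)\rho$ for $k\ge1$. Applying this to the set of users with rate above $\rho$ shows that $\sum_i(r_i-\rho)_+\le1-\rho$ on $\mathcal R$. Also, $(1-\rho)x_j\le\int_{s_j}^{d_j}(r_j-\rho)_+\,dt$. Summing proves (4). Inequality (5) holds at $S_j=1$ and for $S_j\ge1/\rho$. In between, its left side is convex in $S_j$ and its right side is affine. ∎

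### B. NOMA Schedules

We use two schedules. Each superposes at most two users, at the rates $(1,\alpha-1)$. As in [8], the slower user does not disturb the faster one.

**Staggered pairing.** Slots have length $1/\alpha$ and are owned in cyclic order. The owner of a slot sends at rate one, and the next user sends at rate $\alpha-1$. Each update occupies two slots, so each age sweeps $[2/\alpha,(N+2)/\alpha)$. Hence

$$\overline\Delta=\frac{N(N+4)}{2\alpha}.\tag{6}$$

This beats round robin exactly when $\alpha>1+2/(N+2)$.

**Swap schedule.** Suppose that $\alpha\ge1+1/N$, and put $L=1/(\alpha-1)\le N$. Use unit slots at rate one, with the rounds

$$(1,2,3,\dots,N)\quad\text{and}\quad(2,1,3,\dots,N)$$

in alternation. The period is $2N$. User 1 has no slot in $[1,N+1]$, and user 2 has none in $[N+1,2N+1]$. Let them send one additional update each, at rate $\alpha-1$, in $[1,1+L]$ and $[N+1,N+1+L]$ respectively.

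During a period, the age of each of these two users sweeps

$$[1,L+1),\qquad[L,N+1),\qquad[1,N).$$

Compared with two sweeps of $[1,N+1)$, one copy of $[N,N+1)$ has been replaced by $[L,L+1)$. The other users are unaffected. Therefore

$$\overline\Delta_p=\overline\Delta_p^{\rm RR}-\frac1N\int_0^1\big[p(N+t)-p(L+t)\big]\,dt.\tag{7}$$

### C. Optimality of OMA

We now show that these two schedules mark the exact limits of OMA. "Optimal" means optimal among all schedules for $\mathcal R$.

**Theorem 2.** *Let $N\ge2$. For every penalty, round robin is a best OMA schedule. Furthermore:*

**(a)** *Round robin is optimal for every penalty if and only if $\alpha\le1+\frac1{N+1}$.*

**(b)** *If $\alpha>1+\frac1N$, the swap schedule strictly beats every OMA schedule for every strictly increasing penalty. If $\alpha\le1+\frac1N$, round robin is optimal for some strictly increasing penalty.*

**(c)** *Let $N\ge4$, and let $p$ be any strictly increasing concave penalty, such as $p(a)=a$. Then round robin is optimal if and only if $\alpha\le1+\frac1N$.*

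The proof rests on the following rounding inequality.

**Lemma 3.** *Put $m=N-1$ and $M=\max(m,3)$. Consider windows arranged as in a cyclic schedule, with $S_j=N-mx_j$ and $x_j\in[0,1]$, and suppose that (4) holds. Over one period, define*

$$\Phi=\sum_jx_j(1-x_j),\qquad T_0=T-\sum_jx_j,\qquad\gamma_j=\big[(A_j-N)(N+1-A_j)\big]_+ .$$

*Then $\sum_j\gamma_j\le3M(\Phi+T_0)$.*

*Proof.* Let $\varphi$ be the function of period one that equals $t(1-t)$ on $[0,1]$. It is an increasing concave function of the distance from $t$ to the nearest integer, and it vanishes at the integers. Hence it is subadditive. Also $\varphi(t)\le|t|$ and $\gamma_j\le\varphi(A_j)$.

*Step 1: the virtual server.* Regard update $j$ as a job with release time $s_j$, deadline $d_j$ and processing time $x_j$. Let a preemptive server always work on the released unfinished job with the earliest deadline, breaking ties by a fixed order. By Horn's theorem [14], condition (4) implies that this rule meets all deadlines. We run it on one period and repeat. The server is idle for a time $T_0$ in each period.

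Suppose that job $j$ is served between two portions of the service of another job $k$. Then $j$ has the higher priority, so $d_j\le d_k$. It cannot have been available during the earlier portion, so $s_j\ge s_k$. Thus the window of $k$ contains that of $j$.

Call $k$ *short* if $1-x_k<1/(2M)$. Then $x_k>5/6$ and $S_k=1+m(1-x_k)<3/2$. If its window contained that of another job $j$, we would have $x_j\ge x_k$, and (4) would give $5/3<3/2$. Hence every short job is served in one uninterrupted run.

We now bound each $\gamma_j$ by charges to jobs and to idle time.

*Step 2: one of $j$ and $j^+$ is not short.* Call that job $k$. By (3), $A_j\ge S_k+1$, so $N+1-A_j\le Mx_k$. It follows that $\gamma_j\le\psi(x_k)$, where

$$\psi(x)=\begin{cases}Mx(1-Mx),&Mx\le1/2,\\1/4,&Mx>1/2.\end{cases}$$

Charge this amount to $k$.

*Step 3: both $j$ and $j^+$ are short.* Let $G_j$ be the interval between their runs. It divides $[s_j,d_{j^+}]$ into three parts. The length of the first part lies in $[x_j,S_j]$, and so differs from one by at most $M(1-x_j)<1/2$. Its value under $\varphi$ is therefore at most

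$$\varphi\big(M(1-x_j)\big)\le M\varphi(x_j).$$

The same holds for the last part and $j^+$. Let $y_{jk}$ be the service that job $k$ receives in $G_j$. Only jobs of other users are served there. Subadditivity gives

$$\gamma_j\le M\varphi(x_j)+M\varphi(x_{j^+})+\sum_k\varphi(y_{jk})+(\text{idle time in }G_j).$$

Charge the first two terms to $j$ and $j^+$, and charge $\varphi(y_{jk})$ to $k$. The intervals $G_j$ of one user are disjoint, so the idle terms total at most $NT_0\le3MT_0$ per period.

*Step 4: charges from other users.* Fix a job $k$, write $x=x_k$, and fix a user $i\ne u_k$. Suppose that $n_i$ short jobs of user $i$ run between the first and last instants of the service of $k$, with $n_i=0$ if $x=0$. They split that service into $n_i+1$ amounts, possibly zero, with sum $x$. The nonzero $y_{jk}$ with $u_j=i$ are distinct members of this list. By Cauchy–Schwarz,

$$\sum_{j:\,u_j=i}\varphi(y_{jk})\le x-\frac{x^2}{n_i+1}\le\varphi(x)+\frac{n_ix^2}2 .$$

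If $k$ is short, all the $n_i$ vanish. In general, the interrupting runs lie in the window of $k$, so

$$\tfrac56\sum_in_i\le S_k-x=N(1-x).$$

Since $N\le4M/3$, this gives $\sum_in_ix^2/2\le\frac45Mx\varphi(x)$.

*Step 5: total charges.* Each job belongs to two pairs $(j,j^+)$. A short job is therefore charged at most $(2M+m)\varphi(x)\le3M\varphi(x)$. Any other job is charged at most

$$2\psi(x)+M\varphi(x)+\tfrac45Mx\varphi(x).$$

This is also at most $3M\varphi(x)$, provided that

$$\psi(x)\le Mx(1-x)\big(1-\tfrac25x\big).$$

If $Mx\le1/2$, this follows from $1-Mx\le1-3x\le(1-x)(1-\frac25x)$. Otherwise $\frac1{2M}<x\le1-\frac1{2M}$, so $Mx(1-x)\ge\frac5{12}$, and the right side is at least $\frac5{12}\cdot\frac35=\frac14$. Summing the charges over a period proves the lemma. ∎

*Proof of Theorem 2.* Replacing $p(a)$ by $p(\min(a,N+1))$ increases no cost and leaves the cost of round robin unchanged. By Lemma 1, it is enough to prove the lower bounds for these truncated penalties and for cyclic schedules.

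*Part (a).* Suppose that $\alpha\le1+1/(N+1)$, and apply Lemma 2 with $\rho=1/(N+1)$. For $1\le a\le N+1$, the time per period spent at age at most $a$, summed over the users, is at most

$$\sum_j(a-S_j)_+\le(a-1)T.$$

The age of a uniformly chosen user at a uniformly chosen time is thus stochastically at least a uniform variable on $[1,N+1]$. Hence $\overline\Delta_p\ge\overline\Delta_p^{\rm RR}$ for every $p$. The special case $f(k)=1$ for all $k\ge1$ shows that round robin is a best OMA schedule.

If $\alpha>1+1/(N+1)$, then $(N+2)/\alpha<N+1$. For the penalty $\mathbf 1\{a>(N+2)/\alpha\}$, staggered pairing has cost zero and round robin has positive cost.

*Parts (b) and (c).* If $\alpha>1+1/N$, then $L<N$ and both claims follow from (7).

Suppose that $\alpha\le1+1/N$, and apply Lemma 2 with $\rho=1/N$. Shorten each window longer than $N$ to length $N$ by delaying its start. This increases no age. It preserves (3), and it preserves (4) and (5) because these updates have $x_j=0$. We use no other property of the schedule below. Now $S_j=N-mx_j$, so Lemma 3 applies.

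For $1\le a\le N+1$, let $D(a)$ be $2T$ times the excess cost over round robin for the penalty $\min(\cdot,a)$. By (3),

$$D(a)=(a-1)^2T-\sum_j(a-S_j)_+^2+\sum_j(a-A_j)_+^2 .$$

For $a\le N$, inequality (5) and $\sum_jx_j^2\le T$ give $D(a)\ge0$.

Now let $a=N+\theta$ with $0\le\theta\le1$, and put $z_j=A_j-N$. We have

$$(a-S_j)^2=(\theta+mx_j)^2=(m+\theta)^2x_j+\theta^2(1-x_j)-m^2x_j(1-x_j).$$

The second identity in (3) can be written as

$$\sum_j(1-x_j)=\sum_j(1-z_j)+NT_0 .$$

Substituting both gives

$$D(N+\theta)=m^2\Phi+\big[(m+\theta)^2-N\theta^2\big]T_0-\sum_j\big[\theta^2(1-z_j)-(\theta-z_j)_+^2\big].\tag{8}$$

The coefficient of $T_0$ is $m^2+m\theta(2-\theta)\ge m^2$. Each term of the last sum is at most $\gamma_j=[z_j(1-z_j)]_+$:

- If $z_j\le\theta$, the term equals $z_j(2\theta-\theta^2-z_j)$. This is negative for $z_j<0$, and at most $z_j(1-z_j)$ otherwise.
- If $z_j>\theta$, the term equals $\theta^2(1-z_j)$. This is nonpositive for $z_j\ge1$, and at most $z_j(1-z_j)$ otherwise.

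Lemma 3 now yields

$$D(N+\theta)\ge(m^2-3M)(\Phi+T_0).\tag{9}$$

If $N\ge4$, then $M=m\ge3$, so $D(a)\ge0$ on all of $[1,N+1]$. For ages at least one, a truncated concave penalty is a constant plus a nonnegative mixture of the functions $\min(\cdot,a)$ with $1\le a\le N+1$. This proves (c), and also (b) for $N\ge4$.

If $N\in\{2,3\}$, then $M=3$. Equation (8) gives $D(N)\ge m^2(\Phi+T_0)$, and with (9) we obtain $D(N+1)+9D(N)\ge0$. Round robin is therefore optimal for the strictly increasing penalty $p(a)=a+9\min(a,N)$. This completes (b). ∎

**Corollary 1.** *On the Gaussian uplink (1) with $N\ge4$, OMA minimizes the average age if and only if*

$$(1+2P)^N\le(1+P)^{N+1}.$$

*Equivalently, $P\ge P_N$, where $P_N$ is the unique positive solution of the equality, and $2^N-N-1\le P_N<2^N-1$. The optimality holds among all codes in the sense of Theorem 1.*

*Proof.* Here $\alpha=\ln(1+2P)/\ln(1+P)$. Both logarithms vanish at zero and the ratio of their derivatives is strictly decreasing, so $\alpha$ decreases strictly from 2 to 1. With $v=1+P$, the condition $\alpha\le1+1/N$ reads $(2-1/v)^N\le v$. It holds strictly at $v=2^N$. At $v=2^N-N\ge2^{N-1}$, Bernoulli's inequality gives $(2-1/v)^N\ge2^N-N2^{N-1}/v\ge v$. ∎

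### D. Two and Three Users

With two users, NOMA starts to win before $\alpha$ reaches $3/2$. It does so by making each user alternate between a short update and a long one.

**Theorem 3.** *Let $N=2$ and $\alpha<2$. The minimum total average age satisfies*

$$\overline\Delta^{*}\le\min\Big\{4,\ 2+\frac4\alpha-\frac\alpha2\Big\},$$

*with equality if $\alpha\le\sqrt2$ or $\alpha\ge20/13$. In particular, OMA is not optimal when $\alpha>2\sqrt3-2$.*

*Proof.* Round robin attains 4. For the second value, put $y=2/\alpha-1$ and $T=2+2y=4/\alpha$. In each period, use the following rate pairs.

| Interval | $[0,1]$ | $[1,1+y]$ | $[1+y,2+y]$ | $[2+y,T]$ |
|---|---|---|---|---|
| Rates | $(1,\alpha-1)$ | $(\alpha/2,\alpha/2)$ | $(\alpha-1,1)$ | $(\alpha/2,\alpha/2)$ |

User 1 sends one update in $[0,1]$ and another in $[1,T]$, which is possible because $\alpha y+\alpha-1=1$. User 2 does the same half a period later. Every peak equals $T$, so (3) gives

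$$\overline\Delta=\frac{2T^2-1-(T-1)^2}{T}=2+\frac4\alpha-\frac\alpha2 .$$

This is below 4 exactly when $\alpha>2\sqrt3-2$.

For the lower bounds, take a cyclic schedule and $\rho$ as in Lemma 2. Put $\kappa=(1-\rho)/\rho$, so that $x_j\ge1-(S_j-1)/\kappa$. For any real $g$ and any $q\ge0$, equations (3) and (4) give

$$2T(\overline\Delta-2g+q)\ge\sum_j\big[(A_j-g)^2-(g-S_j)^2+2qx_j\big].$$

Share the last two terms of each update equally between the two consecutive pairs that contain it. With $E_j=S_j+S_{j^+}-2\ge0$, we have $A_j\ge E_j+2$ and $(S_j-1)^2+(S_{j^+}-1)^2\le E_j^2$. The sum is therefore at least $\sum_jH(E_j)$, where

$$H(E)=(E+2-g)_+^2-(g-1)^2+(g-1)E-\frac{E^2}2+q\Big(2-\frac E\kappa\Big).$$

Thus $\overline\Delta\ge2g-q$ whenever $H\ge0$ on $[0,\infty)$.

If $\alpha\le\sqrt2$, take $\rho=\sqrt2-1$, $g=3$ and $q=2$, so that $\kappa=\sqrt2$. Then $H(E)=E(2-\sqrt2-E/2)\ge0$ for $E\le1$, and $H(E)=(E-\sqrt2)^2/2$ for $E\ge1$. Hence $\overline\Delta\ge4$.

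If $\alpha\ge20/13$, then $0<y\le0.3$. Take $\rho=\alpha-1$, so that $\kappa=2y/(1-y)$, and set

$$c=2y+\frac y{1+y},\qquad g=\frac32+c+y^2,\qquad q=c+2y^2 .$$

These values satisfy $3-2g+2q=2y^2$ and $3-g-q/\kappa=-2y$. Consequently,

$$H(E)=\tfrac12(E-2y)^2-(g-2-E)_+^2 .$$

The quantity $g-2-\sqrt2\,y$ increases with $y$ and is negative at $y=0.3$. For $0\le E\le g-2$, we therefore have $\sqrt2(g-2-E)\le2y-E$. So $H\ge0$, and $\overline\Delta\ge3+c=2+4/\alpha-\alpha/2$. ∎

Theorem 2(c) also fails for three users. Take $f(2)=4/3$ and $f(3)=5/3$, so that $(1,\frac13,\frac13)\in\mathcal R$, and let $0<\delta<1/53$. Give rate one to users $1,2,3$ in cyclic order, for four rounds with slot lengths

$$(1,1,1),\quad(1-4\delta,1,\delta),\quad(1,\delta,1),\quad(1-4\delta,1,1),$$

and repeat. Each slot belongs to one update. An update is sent at rate $1/3$ in the part of its window outside its slot, and the windows are as follows.

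- For a slot of length one, the window is the slot.
- For a slot of length $\delta$, the window fills the gap between that user's neighboring slots.
- For the first slot of length $1-4\delta$, the window begins $12\delta$ early. For the second, it ends $12\delta$ late.

Each update receives unit service, and the period is $10-6\delta$. The peaks are $4-4\delta$ and $4-2\delta$ (four times each), and $3+9\delta$ and $4$ (twice each). The durations are $1$ (eight times), and $1+8\delta$ and $3-2\delta$ (twice each). By (3),

$$\overline\Delta=\frac{15}2-\frac{\delta-53\delta^2}{10-6\delta}<\overline\Delta^{\rm RR},$$

although $\alpha=1+1/3$.

### E. Exponential Transmission Times

We finally consider the model of [5] with infinite arrival rates and symmetric users. The age of user $i$ now drops to zero with intensity $r_i(t)$. We allow any nonanticipating choice of $r(t)\in\mathcal R$, and the cost is the upper limit of the expected time average of $\sum_i\Delta_i$. The policy below combines the maximum-age rule [3] with the way SIC orders are matched to queue lengths in [15].

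**Theorem 4.** *In this model, the minimum total average age is $\sum_{k=1}^Nk/f(k)$. It is attained by giving rate $f(k)-f(k-1)$ to the user with the $k$th largest age. OMA is optimal if and only if $\alpha=1$.*

*Proof.* Order the ages as $\Delta_{(1)}\ge\dots\ge\Delta_{(N)}$, and put $\Delta_{(N+1)}=0$. Let $e_l=\Delta_{(l)}-\Delta_{(l+1)}$ and $B_k=\sum_{l\ge k}\Delta_{(l)}$. A delivery by user $i$ lowers $B_k$ by $\min(\Delta_i,\Delta_{(k)})$. The $l$ oldest users have total rate at most $f(l)$, so the drift of $B_k$ is at least

$$N-k+1-\sum_{l\ge k}f(l)e_l,$$

with equality under the stated policy.

Since $l/f(l)$ is nondecreasing, there are $w_k\ge0$ with $\sum_{k\le l}w_k=l/f(l)$. The drift of $B=\sum_kw_kB_k$ is then at least

$$\sum_l\frac l{f(l)}-\sum_lle_l=\sum_l\frac l{f(l)}-\sum_i\Delta_i .$$

If the cost is finite, the estimate (2) gives $\mathbb EB(T)=o(T)$, and integrating the drift proves the lower bound. For the stated policy, equality in the drift and $B\ge0$ give the matching upper bound. The best OMA cost is the case $f(k)=1$ for all $k\ge1$, which is strictly larger exactly when $\alpha>1$. ∎

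For two users the optimum is $1+2/\alpha$, whereas the two policies of [5] give $3$ and $4/\alpha$. In this setting, the advantage of OMA observed in [5] disappears once the SIC order follows the ages. With fixed-size updates, Theorem 2 shows that the optimality of OMA survives on a whole interval of values of $\alpha$.

## IV. Numerical Results

The following table evaluates the thresholds for the Gaussian uplink. By (6), Corollary 1 and Theorem 2(a), its last three columns are $P_{N/2+1}$, $P_N$ and $P_{N+1}$.

| $N$ | Staggered pairing beats OMA in average age below | OMA minimizes the average age from | OMA minimizes every penalty from |
|---|---|---|---|
| 4 | 7.2 dB | 11.1 dB | 14.5 dB |
| 6 | 11.1 dB | 17.8 dB | 20.9 dB |
| 8 | 14.5 dB | 24.0 dB | 27.0 dB |
| 10 | 17.8 dB | 30.1 dB | 33.1 dB |

Each additional user raises the exact threshold by about 3 dB. With ten users, a comparison limited to pairing and round robin would place it more than 12 dB too low.

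The swap schedule gains little near the threshold: by (7), it lowers the total average age by $1-L/N$. When $N$ is large and $\alpha$ is well above the threshold, staggered pairing already divides the age by almost $\alpha$.

For two users, Theorem 3 gives the exact optimum when $P\le1.29$ and when $P\ge2.8$. At $P=1$, the minimum total average age is 3.731, compared with 3.786 for constant equal-rate NOMA and 4 for OMA.

## V. Conclusion

For at least four symmetric users with fixed-size updates generated at will, one number decides whether superposition can reduce the average age: OMA is optimal exactly when $\alpha\le1+1/N$. Above this value, superposing two users at a time improves every strictly increasing penalty of the age. At or below it, no schedule improves any concave penalty, and on the Gaussian uplink of Theorem 1 no code does.

We have not determined the average-age threshold for two or three users. For two users it lies between $\sqrt2$ and $2\sqrt3-2$. For three users, OMA is optimal when $\alpha\le5/4$ and is not when $\alpha>4/3$. Unequal received powers and short packets also remain open.
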